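# Minimising idle energy consumption for a fixed task order: linear expected time for concave functions and the price of breakpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine processes $n$ tasks with release times and deadlines in a given order, and an idle period of length $t$ consumes energy $E(t)$. For concave $E$, Benedikt et al. minimise the total idle energy in $O(n^3)$ time, and a known lot-sizing algorithm gives $O(n^2)$. We give an exact randomised algorithm with expected time $O(n)$, which is optimal, and a deterministic one with time $O(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Arithmetic operations and evaluations of $E$ have unit cost.

We also go beyond concavity. If $E$ is concave on each of the closed intervals determined by $k$ given breakpoints, and $k$ is fixed, expected time $O(n^{k+1}\log n)$ suffices. For every fixed $k\ge3$, the exponent cannot be lowered below $k$ unless the Strong Exponential Time Hypothesis fails. When $k$ is part of the input, the problem is NP-hard even for continuous, non-decreasing, piecewise-linear $E$. This answers a question of Benedikt et al.

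## 1. Introduction

An industrial furnace saves energy if it is allowed to cool between two tasks, and the saving depends on the length of the pause. Benedikt et al. (2019) describe this dependence by an *idle energy function* $E$. They study the timing of a fixed sequence of tasks, denoted $1\,|\,r_j,\tilde d_j,\text{fixed order}\,|\,\Sigma E$, and solve it in $O(n^3)$ time for concave $E$. They also prove that $E$ is concave for a bilinear furnace model.

Their result raises two questions. The first concerns speed, since a local search over task orders must solve a timing problem for each order it examines. The second, posed in their Remark 2, is whether the problem remains polynomial without concavity. Non-concave functions arise even from a single standby mode that takes time to enter and leave.

We address both questions by exploiting the fact that all idle periods are priced by the same function. For concave $E$, the tasks can then be replaced by a set of points meeting $n$ intervals. The candidate points fall into layers, and some optimal solution uses at most two points per layer. For piecewise-concave $E$, task indices still matter, but only through one inequality per transition.

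### 1.1. Related work

Gerards and Kuper (2013) treated concave idle energy functions in frame-based systems, where execution windows do not overlap. Benedikt et al. (2019) allowed arbitrary windows. Their energy graph has $O(n^2)$ edges, each tested in linear time.

After the change of variables in Section 2, the problem is a case of lot sizing with storage bounds. For concave costs, Love (1973) gave an $O(n^3)$ algorithm, and Hwang and van den Heuvel (2012) an $O(n^2)$ algorithm. The latter is the best earlier bound we know for our problem with a general concave $E$.

For lot sizing with $k$ production breakpoints, the structure of optimal solutions goes back to Swoveland (1975). Koca et al. (2014) obtained $O(n^{2k+3})$ time for the basic model. Papadopoulos (2026) obtained $O(n^{k+2})$ expected time, with storage bounds drawn from a fixed number of levels. His algorithm joins breakpoint-only prefixes and suffixes by matrix searching, and it is the closest predecessor of Section 4. These lot-sizing algorithms allow period-dependent costs, which ours do not.

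Aggarwal and Park (1993) applied Monge matrices to lot sizing. We use the staircase searches of Klawe and Kleitman (1990) and Chan (2021) as black boxes. The connection between gaps in schedules and hitting sets of intervals is developed by Chrobak et al. (2014). Hardness of production planning with general costs goes back to Florian et al. (1980). Our bound on the exponent starts from the direct-OR theorem for Subset Sum of Abboud et al. (2022).

### 1.2. Contributions and outline

Section 2 states the problem and the unit-cost model used for the upper bounds. The contributions are as follows.

1. For every concave $E$, we solve the problem in $O(n)$ expected time or $O(n\alpha(n))$ deterministic time (Section 3).
2. For piecewise-concave $E$ with a fixed number $k$ of given breakpoints, we solve it in $O(n^{k+1}\log n)$ expected time, with arbitrary windows (Section 4).
3. We prove NP-hardness when $k$ is part of the input. Assuming the Strong Exponential Time Hypothesis (SETH), we exclude time $O(n^{k-\varepsilon})$ for every fixed $k\ge3$ and $\varepsilon>0$ (Section 5).
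4. For the bilinear furnace model, we obtain deterministic time $O(n)$ when exponentials and logarithms also have unit cost (Section 6).

Section 7 compares the bounds with earlier ones, and Section 8 concludes.

## 2. Problem statement

Tasks $1,\dots,n$ are processed in this order on one machine, without preemption. Task $i$ has a release time $r_i$, a deadline $\tilde d_i$ and a processing time $p_i$. Its start time must satisfy $r_i\le s_i\le\tilde d_i-p_i$ and, for $i<n$, $s_i+p_i\le s_{i+1}$. Given $E:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, we minimise $\sum_{i<n}E(s_{i+1}-s_i-p_i)$.

**Definition 2.1 (Breakpoints).** Let $0=\tau_0<\tau_1<\dots<\tau_k$ and $S=\{\tau_0,\dots,\tau_k\}$. The function $E$ *has $k$ breakpoints* $\tau_1,\dots,\tau_k$ if it is concave on each of the closed *pieces* $[\tau_0,\tau_1],\dots,[\tau_{k-1},\tau_k],[\tau_k,\infty)$.

Concave functions have $k=0$. Downward jumps at the ends of a piece are allowed. In particular, the definition covers the function
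$$E(t)=\min\{e_h+\pi_h(t-\tau_h):0\le h\le k,\ \tau_h\le t\}$$
of a machine with $k$ standby modes. Here a round trip to mode $h$ takes time $\tau_h$ and energy $e_h$, and staying there draws power $\pi_h$.

The breakpoints are given. Arithmetic operations, comparisons, random choices and evaluations of $E$ have unit cost. Our randomised algorithms always return an optimum, and only their running time is random.

Put $\Pi_i=p_1+\dots+p_{i-1}$, call $x_i=s_i-\Pi_i$ the *position* of task $i$, and let
$$a_i=\max_{j\le i}(r_j-\Pi_j),\qquad b_i=\min_{j\ge i}(\tilde d_j-p_j-\Pi_j).$$
Both sequences are non-decreasing and are computed in linear time. The problem becomes
$$\min\sum_{i<n}E(x_{i+1}-x_i)\quad\text{subject to}\quad x_1\le\dots\le x_n,\quad x_i\in[a_i,b_i].\tag{1}$$
We call $[a_i,b_i]$ a *window*, $x_{i+1}-x_i$ a *gap*, and a feasible vector a *schedule*. In lot-sizing terms, $x_i$ is cumulative production, $a_i$ is cumulative demand and $b_i-a_i$ is storage capacity.

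A schedule exists exactly when $a_i\le b_i$ for all $i$, which we assume. We subtract $E(0)$ from $E$, which changes the objective by a constant, so that $E(0)=0$. A concave function bounded below on $[0,\infty)$ is non-decreasing. Hence, in the concave case, the normalised function satisfies
$$E(t)\ge0,\qquad E(t+t')\le E(t)+E(t').\tag{2}$$

Finally, define
$$N(x)=\min\{b_i:a_i>x\},\qquad\min\emptyset=+\infty.$$
This is the farthest point that can follow $x$ without skipping a window. The function $N$ is non-decreasing, and $N(x)>x$ for real $x$.

## 3. Scheduling algorithm and complexity analysis

The first two subsections apply to any number of breakpoints. The third treats concave functions.

### 3.1. Dominance of block-form schedules

**Definition 3.1 (Block form).** A *block* of a schedule is a maximal sequence of consecutive tasks whose internal gaps all belong to $S$. A *support* is a task with $x_i\in\{a_i,b_i\}$. A schedule is in *block form* if every block contains a support.

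For $k=0$, the next lemma is the dominance theorem of Benedikt et al. (2019). The proof is the usual extreme-point argument of lot sizing.

**Lemma 3.2.** Problem (1) has an optimal schedule in block form.

*Proof.* Take any schedule $x$ and choose, for each gap, a piece containing it. The schedules whose gaps lie in the chosen pieces form a bounded polytope on which the objective is concave. Since $x$ is a convex combination of vertices, some vertex $x'$ is no worse than $x$.

Suppose a block of $x'$ has no support. Its tasks are then interior to their windows, and the gaps bordering it are interior to their pieces. The block can be shifted slightly in both directions within the polytope, which is impossible at a vertex. Thus $x'$ is in block form. There are finitely many such polytopes and vertices, so the minimum is attained. ∎

### 3.2. Evaluating many idle periods at once

A *Monge staircase* is a partial matrix $M$ with two properties. The defined entries of each row form a non-empty prefix, whose length does not increase down the rows. Moreover, $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ whenever $i<i'$, $j<j'$ and all four entries are defined.

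**Theorem 3.3 (Klawe and Kleitman 1990; Chan 2021).** Consider a Monge staircase with $q$ rows and columns in total, whose entries can be computed in constant time. A minimum of every row can be located in $O(q\alpha(q))$ deterministic time, or in $O(q)$ expected time.

The decomposition in the following proof is known; see Aggarwal and Klawe (1990) and Papadopoulos (2026, Lemma 3.6).

**Lemma 3.4.** Let $I$ be a piece of $E$. Let $(\xi_j)$ and $(\eta_i)$ be non-decreasing lists of total length $q$, given together with real numbers $C_j$ and the values $N(\xi_j)$. All the values
$$\min\{C_j+E(\eta_i-\xi_j):\eta_i-\xi_j\in I,\ \eta_i\le N(\xi_j)\},\tag{3}$$
with minimising indices, can be found in $O(q)$ expected time or $O(q\alpha(q))$ deterministic time.

*Proof.* Put $M_{ij}=C_j+E(\eta_i-\xi_j)$ for the pairs admitted in (3). Let $i<i'$ and $j<j'$, with all four entries defined. Of the four arguments of $E$, the smallest is $\eta_i-\xi_{j'}$ and the largest is $\eta_{i'}-\xi_j$. Their sum equals that of the other two, so concavity on $I$ gives
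$$M_{ij}+M_{i'j'}\ge M_{ij'}+M_{i'j}.\tag{4}$$

Discard empty rows. The admissible columns of row $i$ form an interval $[l_i,u_i]$. Both ends are non-decreasing in $i$ and are found by linear scans.

Take the first remaining row $i_0$ and call $\pi=u_{i_0}$ the *pivot*. Form a group from all remaining rows with $l_i\le\pi$. Each of them admits column $\pi$. Split the group into a *left part*, with columns $[l_i,\pi]$, and a *right part*, with columns $(\pi,u_i]$. Remove the group and repeat.

By (4), a left part becomes a Monge staircase when its columns are reversed. A right part does so when its non-empty rows are reversed. The columns of a left part lie after the previous pivot, and those of a right part do not pass the next pivot. Each row and column therefore occurs in at most one left part and one right part. Applying Theorem 3.3 to all parts proves the lemma. ∎

### 3.3. Finding an energy-optimal schedule for a concave function

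Let $E$ be concave and let $V=\{a_1,\dots,a_n,b_1,\dots,b_n\}$.

**Definition 3.5 (Route).** A *route* is a sequence $y_1<\dots<y_m$ in $V$ with $y_1\le b_1$, $y_m\ge a_n$, and $y_{j+1}\le N(y_j)$ for $j<m$. Its cost is $\sum_{j<m}E(y_{j+1}-y_j)$.

**Lemma 3.6.** The least cost of a route equals the optimum of (1). A cheapest route yields an optimal schedule in linear time.

*Proof.* Take an optimal block-form schedule. Since $S=\{0\}$, all its positions lie in $V$. If $a_j>x_i$, then $j>i$, and so $b_j\ge x_j\ge x_{i+1}$. Hence $x_{i+1}\le N(x_i)$. The distinct positions therefore form a route of the same cost.

Conversely, given a route, let $x_i$ be its smallest point that is at least $a_i$. Such a point exists because $y_m\ge a_n$. If it is $y_1$, then $x_i\le b_1\le b_i$. Otherwise its predecessor $y$ satisfies $y<a_i$, so $x_i\le N(y)\le b_i$. Thus $x$ is a schedule, and one scan finds it. Its distinct positions form a subsequence of the route, so by (2) it costs no more than the route. ∎

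Lemma 3.4 needs all the values $C_j$ in advance, whereas a shortest-path recurrence produces them one at a time. Layers remove this obstacle. Put $g_0=-\infty$ and $g_l=N(g_{l-1})$ for $l\ge1$, so that $g_1=b_1$. The finite terms belong to $V$ and increase strictly. The *layers* are the non-empty sets
$$V_l=V\cap(g_{l-1},g_l].$$

**Lemma 3.7.** Every route starts in $V_1$, and each of its steps stays in a layer or enters the next one. Some cheapest route has at most two points in every layer.

*Proof.* Monotonicity of $N$ gives
$$g_l\le N(x)\le g_{l+1}\qquad(x\in V_l).\tag{5}$$
The upper bound and $g_1=b_1$ prove the first claim. Suppose three consecutive route points $y<y'<y''$ lie in $V_l$. Then $y''\le g_l\le N(y)$, so deleting $y'$ leaves a route. By (2), its cost does not increase. Repeating this proves the second claim. ∎

We compute two values per point, for its use as the first and as the last route point in its layer. Set $A(y)=0$ for $y\in V_1$. For $y\in V_l$, let
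$$A(y)=\min\{B(x)+E(y-x):x\in V_{l-1},\ y\le N(x)\}\qquad(l\ge2),\tag{6}$$
$$B(y)=\min\{A(x)+E(y-x):x\in V_l,\ x\le y\}\qquad(l\ge1).\tag{7}$$
All values are finite, since $x=g_{l-1}$ is admissible in (6) and $x=y$ is admissible in (7).

**Theorem 3.8.** For concave $E$, problem $1\,|\,r_j,\tilde d_j,\text{fixed order}\,|\,\Sigma E$ can be solved in $O(n)$ expected time, and in $O(n\alpha(n))$ deterministic time.

*Proof.* We claim that the optimum is $\min\{B(y):y\in V,\ y\ge a_n\}$.

By (5), every step in (7) satisfies $y\le N(x)$. By induction, $B(y)$ is therefore the cost of an increasing sequence from $V_1$ to $y$ that satisfies the step condition. For $y\ge a_n$, this sequence is a route.

Conversely, take a cheapest route as in Lemma 3.7. By induction on the layers, $A$ at its first point in a layer and $B$ at its last point are at most the costs of the corresponding prefixes. The claim follows from Lemma 3.6.

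Merging $(a_i)$ and $(b_i)$ sorts $V$. Linear scans then give $N$ on $V$ and the layers. Process the layers in order, evaluating (6) and then (7). Each evaluation is an instance of Lemma 3.4 with $I=[0,\infty)$ whose inputs are already known. These instances have total size at most $4|V|\le8n$. The stored minimisers give the route, and Lemma 3.6 gives the schedule. ∎

The expected time is optimal, since the output has $n$ entries.

**Explanatory example.** Let $E(t)=\sqrt t$ and let the windows be $[0,0]$, $[1,50]$, $[50,99]$ and $[100,100]$. The layers are $\{0\}$, $\{1,50\}$ and $\{99,100\}$. The route $(0,50,100)$ has the fewest idle periods and costs $2\sqrt{50}\approx14.1$. The optimal route $(0,1,99,100)$ costs $2+\sqrt{98}\approx11.9$. Thus two points in one layer can be necessary.

## 4. Idle energy functions with breakpoints

Let $k$ be fixed. Property (2) may now fail, so splitting an idle period may save energy. We must then keep track of whether enough tasks are available to make the splits.

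### 4.1. Definitions

An *anchor* is a pair $v=(i,z)$ with $z\in\{a_i,b_i\}$. Let $c\in\{0,\dots,n-1\}^k$. A feasible assignment of positions to consecutive tasks has *type* $c$ if exactly $c_h$ of its gaps equal $\tau_h$, for $1\le h\le k$, and its other gaps are zero. Each pair $(v,c)$ defines two *states*.

- The *forward state* $\varphi$ has position $x(\varphi)=z+\sum_hc_h\tau_h$. The set $J(\varphi)$ consists of all $j\ge i$ for which tasks $i,\dots,j$ have an assignment of type $c$ with $x_i=z$.
- The *backward state* $\psi$ has position $x(\psi)=z-\sum_hc_h\tau_h$. The set $J(\psi)$ consists of all $j\le i$ for which tasks $j,\dots,i$ have an assignment of type $c$ with $x_i=z$.

In both cases, task $j$ receives the position of the state. The assignment costs $\sum_hc_hE(\tau_h)$, denoted $e(\varphi)$ or $e(\psi)$. There are at most $4n^{k+1}$ states. We discard those with empty $J$, including all with positions outside $[a_1,b_n]$.

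For $x\in[a_1,b_n]$, put $\operatorname{lo}(x)=\min\{j:b_j\ge x\}$ and $\operatorname{hi}(x)=\max\{j:a_j\le x\}$. Window $j$ contains $x$ exactly when $\operatorname{lo}(x)\le j\le\operatorname{hi}(x)$.

**Lemma 4.1.** The non-empty sets $J$ are integer intervals of the form
$$J(\varphi)=[f(\varphi),\operatorname{hi}(x(\varphi))],\qquad J(\psi)=[\operatorname{lo}(x(\psi)),\ell(\psi)].$$
All of them can be computed in $O(n^{k+1}\log n)$ time.

*Proof.* Write $x=x(\varphi)$. Every $j\in J(\varphi)$ satisfies $j\le\operatorname{hi}(x)$. If the inequality is strict, then $a_{j+1}\le x\le b_j\le b_{j+1}$. Appending a zero gap shows that $j+1\in J(\varphi)$. This proves the stated form.

For $c=0$ we have $f(\varphi)=i$. For $c\ne0$, an assignment attaining the least index $f(\varphi)$ ends with a non-zero gap. For each $h$ with $c_h>0$, let $\varphi_h$ be the state obtained by decreasing $c_h$ by one. Then $f(\varphi)$ is the least element of
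$$[\operatorname{lo}(x),\operatorname{hi}(x)]\cap\bigcup_{h:\,c_h>0}\bigl(J(\varphi_h)+1\bigr),$$
and $J(\varphi)$ is empty if this set is empty. Process the vectors $c$ lexicographically. Each state needs two binary searches and $O(k)$ other operations. Backward states are symmetric. ∎

Write $\varphi\to\psi$ if $x(\varphi)\le x(\psi)$ and some $j\in J(\varphi)$ has $j+1\in J(\psi)$. The two assignments can then be joined by one gap.

**Lemma 4.2.** We have $\varphi\to\psi$ if and only if
$$f(\varphi)<\ell(\psi)\quad\text{and}\quad x(\varphi)\le x(\psi)\le N(x(\varphi)).$$

*Proof.* Put $x=x(\varphi)$ and $y=x(\psi)$. The non-empty intervals $J(\varphi)+1$ and $J(\psi)$ meet exactly when $f(\varphi)+1\le\ell(\psi)$ and $\operatorname{lo}(y)\le\operatorname{hi}(x)+1$. With $b_{n+1}=+\infty$, the second condition says that $y\le b_{\operatorname{hi}(x)+1}=N(x)$. ∎

### 4.2. Finding an energy-optimal block-form schedule

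Let $v(\cdot)$ denote the anchor of a state. Put $H_0(\psi)=0$ if $1\in J(\psi)$, and $H_0(\psi)=+\infty$ otherwise. Define
$$\begin{aligned}
H(\psi)&=\min\Bigl\{H_0(\psi),\ \min_{\varphi\to\psi}\bigl[C(\varphi)+E(x(\psi)-x(\varphi))\bigr]\Bigr\},\\
D(v)&=\min\{H(\psi)+e(\psi):v(\psi)=v\},\\
C(\varphi)&=D(v(\varphi))+e(\varphi).
\end{aligned}\tag{8}$$
These equations are acyclic, because $\varphi\to\psi$ implies that the task of $v(\varphi)$ precedes that of $v(\psi)$.

**Lemma 4.3.** The optimum of (1) equals $\min\{C(\varphi):n\in J(\varphi)\}$.

*Proof.* By induction on $i$, a finite value $D((i,z))$ is the cost of a schedule of tasks $1,\dots,i$ with $x_i=z$. Indeed, the option $H_0$ supplies such a schedule directly. The option $\varphi\to\psi$ concatenates a schedule ending at $v(\varphi)$ with assignments witnessing $j\in J(\varphi)$ and $j+1\in J(\psi)$. Consequently, a finite $C(\varphi)$ with $n\in J(\varphi)$ is the cost of a complete schedule.

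Conversely, take an optimal block-form schedule and choose a support in each block. In block $t$, the part up to the support defines a backward state $\psi_t$, and the part from the support onwards defines a forward state $\varphi_t$. We have $1\in J(\psi_1)$ and $\varphi_t\to\psi_{t+1}$. By induction, $C(\varphi_t)$ is at most the cost of the schedule up to the end of block $t$. The last block has $n\in J(\varphi_t)$. ∎

**Theorem 4.4.** For fixed $k$, the problem with $k$ given breakpoints can be solved in $O(n^{k+1}\log n)$ expected time, and in $O(n^{k+1}\alpha(n)\log n)$ deterministic time.

*Proof.* Sort the states by position. Give $\varphi$ the *label* $f(\varphi)$ and $\psi$ the label $\ell(\psi)$. Initialise $H=H_0$ and process the label range $[1,n]$ recursively.

For a range consisting of one label $i$, evaluate $D$ at the anchors of task $i$. Split any longer range into two halves and proceed as follows.

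1. Process the lower half.
2. Update $H$ using all pairs $\varphi\to\psi$ with $\varphi$ labelled in the lower half and $\psi$ in the upper half.
3. Process the upper half.

We check by induction that all values are ready when needed. In step 2, the task of $v(\varphi)$ has index at most $f(\varphi)$, so $C(\varphi)$ is known. Each pair $\varphi\to\psi$ is handled when its two labels are separated, which happens before the single label $\ell(\psi)$ is processed. Backward states anchored at task $i$ have labels at most $i$. Their values $H$ are therefore final when $D$ is evaluated at task $i$.

In step 2, the inequality $f(\varphi)<\ell(\psi)$ holds automatically. Omit states with $C=+\infty$. By Lemma 4.2, the update consists of $k+1$ instances of Lemma 3.4, one per piece. Sorted lists are passed to the two halves by a linear scan. There are $O(\log n)$ recursion levels, and each state occurs at most once per level. This gives the time bounds, since $\alpha(n^{k+1})=O(\alpha(n))$.

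The schedule is recovered from the minimisers in (8) and in Lemma 4.1, appending zero gaps where needed. ∎

## 5. Lower bounds

We first show that windows can simulate a simple kind of program. We then write a program that solves many Subset Sum instances at once.

### 5.1. Simulating programs by windows

An *arc* of $\mathbb Z_P$ is a non-empty set of cyclically consecutive residues.

**Definition 5.1 (Program).** A *program* has a modulus $P$, a set of $d\ge1$ *generators* in $\{0,\dots,P-1\}$, and a list of instructions. It acts on a set $R\subseteq\mathbb Z_P$, initially $\mathbb Z_P$. There are two kinds of instructions:

- $\operatorname{keep}(K)$ replaces $R$ by $R\cap K$, where $K$ is an arc;
- $\operatorname{branch}(\theta)$ replaces $R$ by $R\cup(R+\theta)$, where $\theta$ is a generator or its negative.

The program *accepts* if the final set is non-empty.

Intersecting $R$ with a union of $q\ge1$ arcs takes at most $q$ instructions, one to remove each arc of the complement.

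**Lemma 5.2.** Given a program with $L\ge1$ instructions, one can construct a set $S$ consisting of $0$ and $d+1$ positive integers, and a list of between $L$ and $3L+1$ intervals with integer ends and non-decreasing left ends, with the following property. The program accepts if and only if a point can be chosen in each interval so that all successive differences belong to $S$. The construction takes $O(L+d)$ operations, and all numbers are $O(LdP)$.

*Proof.* Label the generators $\theta_1,\dots,\theta_d$ so that $\theta_1$ is the largest. Put
$$\tau_0=0,\qquad\tau_1=P,\qquad\tau_{j+1}=\tau_j+P+\theta_j\quad(1\le j\le d).$$
Consecutive elements of $S$ differ by at least $P$. The only elements below $\tau_2=2P+\theta_1$ are $0$ and $P$, and both preserve residues.

Rounding all chosen points down preserves their integer differences and keeps them in their intervals. We may therefore consider integer points only. Call a point *reachable* if it ends a valid choice for the intervals constructed so far.

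After each instruction, we maintain the following invariant. The last interval is $[y,y+P-1]$, and the residues of its reachable points form $R+o$, for a known offset $o$. Start with $[0,P-1]$ and $o=0$.

*Instruction $\operatorname{keep}(K)$.* Let $y'\in[y,y+P-1]$ represent the first residue of $K+o$. Append the intervals
$$[y',y'+|K|-1],\qquad[y',y'+P-1].$$
In the first step, differences are below $2P$, so residues are preserved. Each point of the first new interval equals $x$ or $x+P$ for the point $x\in[y,y+P-1]$ with the same residue. The reachable residues are thus exactly $(R\cap K)+o$. In the second step, only the difference $0$ is possible, and it is always available.

*Instruction $\operatorname{branch}(\pm\theta_j)$.* Put $z=y+\tau_{j+1}+P-1$ and append
$$[y+\tau_j,z],\qquad[z-2P+1,z],\qquad[z-P+1,z].$$
In the first step, differences lie in $[\tau_j-P+1,\tau_{j+1}+P-1]$. Only $\tau_j$ and $\tau_{j+1}$ qualify, and both are available from every point. The reachable residues become $R+o+\tau_j+\{0,\theta_j\}$.

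In the other two steps, differences are at most $z-y-\tau_j=2P+\theta_j-1<\tau_2$, so residues are preserved. In each of these steps the right end is unchanged, the left end rises by at most $P$, and the new interval contains at least $P$ integers. Every reachable point can therefore continue by $0$ or $P$. The invariant holds with offset $o+\tau_j$ for the sign $+$, and with offset $o+\tau_{j+1}$ for the sign $-$.

Left ends never decrease, and each instruction advances the ends by $O(dP)$. At the end, a reachable point exists exactly when $R\ne\emptyset$. ∎

### 5.2. A program for many Subset Sum instances

**Lemma 5.3.** Let $d\ge2$, $\lambda\ge1$ and $\beta=2^\lambda$. Consider $m$ Subset Sum instances, indexed by $0\le u<m$. Instance $u$ has items $w_{u,1},\dots,w_{u,\nu}$, where $\nu\ge1$, and a target $t_u$, all integers in $[0,\beta^d)$. There is a program with $d$ generators that accepts exactly when at least one instance has a solution. Its modulus is $O(m\nu d\lambda\beta^{d+1})$. Its length, and the number of operations needed to construct it, are $O(\nu d\lambda(m+\beta))$.

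*Proof.* Put
$$L_0=\nu\bigl(4+d\lambda(2+4\beta)\bigr),\qquad W=4L_0\beta^d+2,\qquad Q=mW,\qquad P=8Q.$$
The generators, indexed here from zero, are
$$\theta_0=Q+\beta+4,\qquad\theta_j=2Q+2\beta^j\quad(1\le j<d).$$
Partition $\mathbb Z_P$ into *cells*
$$(c,u)=\{cQ+uW+z:-W/2\le z<W/2\},\qquad c\in\mathbb Z_8,\quad0\le u<m.$$
The cells with a common $c$ form an arc, called *sector* $c$.

The program first restricts $R$ to the $m$ points $uW$. It will contain at most $L_0$ branch instructions. Each generator is $Q$ or $2Q$ plus a term of size at most $2\beta^d$. Hence every element created has $|z|\le2L_0\beta^d<W/2$. Adding $\pm\theta_0$ thus takes an element from cell $(c,u)$ to $(c\pm1,u)$. Adding $\pm\theta_j$ with $j\ge1$ takes it to $(c\pm2,u)$.

*Moves.* Let $Y$ be a union of cells in one sector, and let $X$ be the part of sectors $0$ and $4$ outside $Y$. Suppose that $R\subseteq X\cup Y$. Let $\theta$ be a signed generator that shifts sectors by $h\in\{\pm1,\pm2\}$. To *move $Y$ by $\theta$*, execute $\operatorname{branch}(\theta)$ and intersect with $X\cup(Y+hQ)$.

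The set $Y$ misses both $X$ and $Y+hQ$. The set $X+hQ$ misses $Y+hQ$, and it misses $X$ because $h\not\equiv0,4\pmod8$. The result is therefore exactly
$$(R\cap X)\cup\bigl((R\cap Y)+\theta\bigr).$$
A move takes $O(1)$ instructions if $Y$ is a whole sector, and $O(m)$ in general.

*Tours.* Suppose $R$ lies in sectors $0$, $4$ and $5$. A *tour* takes the contents of sector $5$ back to sector $5$ by moves of whole sectors.

- Tour $0$ uses $\theta_0,\theta_0,-\theta_1$ and visits sectors $5,6,7,5$. It adds $2\theta_0-\theta_1=8$.
- Tour $j$, for $1\le j<d$, uses $\theta_j$ four times and visits sectors $5,7,1,3,5$. It adds $4\theta_j\equiv8\beta^j\pmod P$.

Tours avoid sectors $0$ and $4$ and leave their contents unchanged.

*Items.* For $i=1,\dots,\nu$, perform the following steps. Each round starts with $R$ in sector $0$.

1. Execute $\operatorname{branch}(\theta_1)$ and move sector $2$ by $\theta_1$. Every element now has a copy in sector $4$.
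2. For each bit position $j\lambda+b$, with $0\le j<d$ and $0\le b<\lambda$, let $Y$ be the union of the cells $(4,u)$ for which this bit of $w_{u,i}$ is one. Move $Y$ by $\theta_0$, perform tour $j$ exactly $2^b$ times, and move sector $5$ by $-\theta_0$.
3. Move sector $4$ by $-\theta_1$, and then sector $2$ by $-\theta_1$.

The original elements stay in place throughout. Step 2 adds $8w_{u,i}$ to every copy in cell $(4,u)$, and the shifts in steps 1 and 3 cancel. After all rounds,
$$R=\{uW+8\sigma:0\le u<m,\ \sigma\text{ is a subset sum of instance }u\}.$$
Finally, intersect $R$ with the $m$ points $uW+8t_u$. Both $8\sigma$ and $8t_u$ are below $8\nu\beta^d<W/2$. The result is therefore non-empty exactly when some instance has a solution.

A round contains at most $4+d\lambda(2+4\beta)$ branch instructions, as promised. Each bit position takes $O(m+\beta)$ instructions in total, which gives the stated length. ∎

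### 5.3. Hardness of idle energy minimisation

SETH asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$. Lower bounds refer to the word RAM. They extend to randomised algorithms if SETH is assumed for those.

**Theorem 5.4 (Direct-OR theorem; Abboud et al. 2022).** Assume SETH. For all $\varepsilon,\gamma>0$ there is a $\delta>0$ with the following property. Given $m$ Subset Sum instances, each with target $O(m^\gamma)$ and at most $\delta\log m$ items, no algorithm decides in time $O(m^{1+\gamma-\varepsilon})$ whether at least one has a solution.

**Theorem 5.5.** Consider instances with unit processing times and
$$E(t)=t+\min\{1,\operatorname{dist}(t,S)\},\tag{9}$$
where $S$ consists of $0$ and $k$ positive integers given in the input.

1. If $k$ is part of the input and numbers are encoded in binary, the problem is NP-hard.
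2. Assume SETH. For every fixed $k\ge3$ and $\varepsilon>0$, it cannot be solved in time $O(n^{k-\varepsilon})$, even when all data are integers bounded by a polynomial in $n$.

The function (9) is continuous, non-decreasing and piecewise linear. It has $k$ breakpoints, since on each piece it is a minimum of affine functions.

*Proof.* Apply Lemmas 5.3 and 5.2, so that $k=d+1$. Translate the intervals so that the first begins at $\tau_k+1$. Add $[0,0]$ at the beginning and $[Z,Z]$ at the end, where $Z$ is the largest right end plus $\tau_k+1$. Turn the $i$-th interval $[a,b]$ into a unit task with $r_i=a+i-1$ and $\tilde d_i=b+i$. The instance is feasible because the left ends are non-decreasing.

In every schedule the gaps sum to $Z$, and the first and last gaps are at least $\tau_k+1$. Its energy is therefore
$$Z+2+\sum_{i=2}^{n-2}\min\{1,\operatorname{dist}(x_{i+1}-x_i,S)\}.$$
The optimum equals $Z+2$ exactly when one of the Subset Sum instances has a solution.

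For part 1, take $m=1$ and $\lambda=1$, and let $d\ge2$ bound the bit length of the Subset Sum data. The reduction is polynomial.

For part 2, assume without loss of generality that $\varepsilon<1$. Apply Theorem 5.4 with $\gamma=d=k-1$ and with $\varepsilon/2$. Discard items exceeding their target, and pad with zeros to a common number $\nu=O(\log m)$ of items. Let $\beta\ge2$ be the least power of two such that $\beta^d$ exceeds all targets. Then $\beta=O(m)$ and $\lambda=O(\log m)$.

The scheduling instance has $m\le n=O(m\log^2m)$ tasks, and its numbers are polynomial in $m$. An $O(n^{k-\varepsilon})$ algorithm would thus solve the given Subset Sum problem in time $O(m^{k-\varepsilon/2})=O(m^{1+\gamma-\varepsilon/2})$, a contradiction. ∎

## 6. Case study: an electric furnace

For some concave functions, linear time needs no randomisation. For continuous concave $E$, $\Delta>0$ and real $\gamma$, define the *crossing point*
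$$t^*(\Delta,\gamma)=\inf\{t\ge0:E(t+\Delta)-E(t)\le\gamma\}\in[0,\infty].$$
The next lemma uses the stack method of Galil and Giancarlo (1989).

**Lemma 6.1.** If $E$ is continuous and concave and its crossing points can be computed in constant time, problem (1) can be solved in $O(n)$ deterministic time.

*Proof.* It suffices to search in linear time each left and right part arising in Theorem 3.8. Associate with a column $\xi$ of value $C$ the curve $y\mapsto C+E(y-\xi)$. Consider columns $\xi<\xi'$ with values $C,C'$. Since $E(t+\Delta)-E(t)$ is continuous and non-increasing in $t$, the first curve is at most the second at $y\ge\xi'$ exactly when
$$y\ge\xi'+t^*(\xi'-\xi,C'-C).\tag{10}$$

In a right part, scan the rows by increasing position $y$. Columns become admissible in increasing order and remain admissible. Store their lower envelope on $[y,\infty)$ as a stack of segments, with the segment at $y$ on top.

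By (10), a new curve improves the envelope on an initial portion of this range, possibly empty. Pop the segments on which it wins throughout, shorten the next one, and push at most one new segment. Each test needs one crossing point. Segments passed by the scan are also popped, and the top segment gives the row minimum. Each column is pushed at most once, so the time is linear.

In a left part with pivot $\pi$, scan by decreasing $y$ and store the envelope on $[\xi_\pi,y]$. Columns arrive in decreasing order. By (10), a new curve again wins on a portion adjacent to $y$, so the same procedure applies. ∎

Benedikt et al. (2019) model the excess $z$ of the furnace temperature over the ambient temperature by
$$\dot z=-c_1z+c_2u-c_3zu,\qquad0\le u\le\bar u,\qquad c_1,c_2,c_3>0.$$
The operating level $z_0>0$ is assumed to satisfy $(c_2-c_3z_0)\bar u>c_1z_0$. Put $\mu=c_1+c_3\bar u$ and $\bar z=c_2\bar u/\mu>z_0$. By their Theorems 4.1 and 4.2, $E(t)=\bar uh$, where the heating time $h$ solves
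$$z_0e^{-c_1(t-h)}=\bar z-(\bar z-z_0)e^{\mu h}.\tag{11}$$

**Theorem 6.2.** For this furnace model, an optimal schedule can be found in $O(n)$ deterministic time, counting evaluations of $E$, $\exp$ and $\ln$ at unit cost.

*Proof.* Equation (11) gives $t=\Phi(h)$, where
$$\Phi(h)=h-\frac1{c_1}\ln\frac{\bar z-(\bar z-z_0)e^{\mu h}}{z_0}.$$
This function is increasing and strictly convex, and it maps a bounded interval $[0,h_\infty)$ onto $[0,\infty)$. Hence $E$ is continuous, increasing, strictly concave and bounded. The difference $E(t+\Delta)-E(t)$ decreases strictly from $E(\Delta)$ towards $0$.

Thus $t^*=\infty$ for $\gamma\le0$, and $t^*=0$ for $\gamma\ge E(\Delta)$. In the remaining case, put $\kappa=\gamma/\bar u$ and $\omega=e^{-c_1(\Delta-\kappa)}$. We have $\omega<1$, because $\gamma<E(\Delta)\le\bar u\Delta$. Then $t^*=\Phi(h)$, where $\Phi(h+\kappa)-\Phi(h)=\Delta$. After exponentiation, this equation is linear in $e^{\mu h}$ and gives
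$$e^{\mu h}=\frac{\bar z(1-\omega)}{(\bar z-z_0)(e^{\mu\kappa}-\omega)}.$$
Crossing points therefore take constant time, and Lemma 6.1 applies. ∎

## 7. Comparison to the state-of-the-art approaches

The table compares asymptotic bounds under the assumptions of the respective theorems. We report no computational experiments.

| Idle energy function | Earlier results | This paper |
|---|---|---|
| Concave | $O(n^3)$ (Benedikt et al. 2019); $O(n^2)$ through Hwang and van den Heuvel (2012) | $O(n)$ expected; $O(n\alpha(n))$ deterministic |
| Bilinear furnace | As above | $O(n)$ deterministic |
| Fixed number $k$ of breakpoints | $O(n^{k+2})$ expected for lot sizing with a fixed number of storage levels (Papadopoulos 2026) | $O(n^{k+1}\log n)$ expected for arbitrary windows; no $O(n^{k-\varepsilon})$ for $k\ge3$ under SETH |
| Arbitrary | Left open by Benedikt et al. (2019) | NP-hard |

For machines with standby modes, Benedikt et al. (2019, Section 6.3) also describe a time-indexed method whose running time is quadratic in the length of the horizon. For the standby-mode functions of Section 2, Theorem 4.4 gives a bound independent of the horizon.

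## 8. Conclusions

For a fixed task order and a concave idle energy function, an optimal schedule can be found in linear expected time. The problem stays polynomial for every fixed number $k$ of breakpoints and is NP-hard when $k$ is unbounded. Under SETH, the best exponent of $n$ lies between $k$ and $k+1$ for each $k\ge3$. We have not closed this gap, and our reduction does not cover $k=1,2$. In the concave case, the factor $\alpha(n)$ in the deterministic bound comes only from the use of Theorem 3.3.
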